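# Limits of Superlinear Convergence of Decomposition Methods for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Common decomposition methods for support vector machines converge at least linearly, and on some problems no faster. We ask whether they can be faster than linear on any problem, other than by terminating. Assuming a positive definite kernel matrix and exactly solved sub-problems, we show that the answer depends on the arithmetic of the matrix. If its entries are algebraic numbers, every run either terminates or is at best linear, whatever the working sets and the initial point. If they have transcendence degree one, a run that does not terminate has error at least $e^{-Mk^2}$ at infinitely many iterations $k$, for some constant $M$. In the other direction, we construct non-degenerate problems with twelve training vectors on which SMO with the maximal violating pair converges R-superlinearly without terminating. With one real parameter in the kernel values of the free support vectors, any prescribed error bound $e^{-o(k^2)}$ can be met. With two, any prescribed bound can be met.

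# 1 Introduction

Training a support vector machine (SVM) (Cortes and Vapnik, 1995) on vectors $x_1,\ldots,x_l$ with labels $y_i=\pm1$ amounts to solving

$$\begin{aligned}\min_\alpha\quad& f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\\ \text{subject to}\quad&0\le\alpha_i\le C,\ i=1,\ldots,l,\qquad y^T\alpha=0.\end{aligned}\tag{1.1}$$

Here $e=(1,\ldots,1)^T$, $Q_{ij}=y_iy_jK_{ij}$, and $K$ is the kernel matrix. Decomposition methods, such as $SVM^{light}$ (Joachims, 1998) and SMO (Platt, 1998; Keerthi et al., 2001), repeatedly minimize $f$ over a few variables. For a positive definite $K$ the solution $\alpha^*$ is unique, and we measure the error of the $k$th iterate by

$$E_k\equiv(\alpha^k-\alpha^*)^TQ(\alpha^k-\alpha^*).$$

Lin (2001) proved that $SVM^{light}$ reduces $E_k$ linearly on non-degenerate problems. He then asked whether the convergence is in fact better, and gave a problem with three variables on which it is not. This settles the worst case. It leaves open what happens on all other problems. A run may reach $\alpha^*$ in finitely many iterations, but if it does not, can it be superlinear? Could a better working set selection make it so?

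We show that the ratio $E_{k+1}/E_k$ never tends to zero. Whether $E_k^{1/k}$ can tend to zero, which is called R-superlinear convergence, depends on the number $\tau$ of algebraically independent entries of $K$. Only rows and columns of variables that are changed infinitely often are counted. For positive definite $K$, the results are as follows.

| | Every run that does not terminate | Some run of SMO that does not terminate |
|---|---|---|
| $\tau=0$ | $E_k\ge c^k$ for some $c>0$ | linear (Lin's example) |
| $\tau\le1$ | $E_k\ge e^{-Mk^2}$ infinitely often, for some $M$ | $E_k\le e^{-\psi(k)}$ eventually, for any given $\psi(k)=o(k^2)$ |
| $\tau\le2$ | no bound of this kind | $E_k\le e^{-\psi(k)}$ eventually, for any given $\psi$ |

The lower bounds hold for working sets of any size, chosen in any way. In particular, for a matrix of floating-point numbers, no selection rule is superlinear unless it terminates. The new examples use the RBF kernel and satisfy both assumptions of Lin's theorem. They start from $\alpha=0$ and have no ties in the selection after the first iteration. To our knowledge, neither such lower bounds nor superlinear runs of SMO were known.

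Section 2 describes the methods, and Section 3 reviews earlier work. Section 4 states the results and proves the lower bounds, which are applied to common kernels in Section 5. The examples are constructed in Section 6. Section 7 discusses the origin of the techniques and what remains open.

# 2 Decomposition Methods

A *run* is a sequence of feasible points $\alpha^0,\alpha^1,\ldots$ in which $\alpha^{k+1}$ minimizes $f$ over the feasible points that agree with $\alpha^k$ outside a working set $B_k$. The sets $B_k$ are arbitrary, and all arithmetic is exact. The run *terminates* if $\alpha^k=\alpha^*$ for some $k$.

Let $I_{up}(\alpha)$ be the set of indices $i$ for which the bounds allow $y_i\alpha_i$ to increase, and $I_{low}(\alpha)$ the set for which they allow it to decrease. A *maximal violating pair* of a non-optimal $\alpha$ consists of

$$i\in\arg\max_{t\in I_{up}(\alpha)}-y_t\nabla f(\alpha)_t,\qquad j\in\arg\min_{t\in I_{low}(\alpha)}-y_t\nabla f(\alpha)_t.\tag{2.1}$$

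By SMO we mean the method that always takes such a pair as its working set. At $\alpha=0$, any two indices with opposite labels form one. $SVM^{light}$ extends (2.1) by taking up to $q/2$ indices from each end, where $q$ is even.

# 3 Existing Results on Convergence Rates

The following assumptions are those of (Lin, 2001).

**Assumption 1** *$K$ is positive definite.*

**Assumption 2 (Nondegeneracy)** *With $b^*$ the multiplier of $y^T\alpha=0$, every $i$ with $\alpha_i^*\in\{0,C\}$ satisfies $\nabla f(\alpha^*)_i+b^*y_i\ne0$.*

**Theorem 1 (Lin, 2001)** *Under Assumptions 1 and 2, a run of $SVM^{light}$ satisfies $E_{k+1}\le cE_k$ for some $c<1$ and all large $k$.*

Lin's example has three equidistant vectors and $E_{k+1}=E_k/4$. Chen et al. (2006) extended Theorem 1 to more general selections of pairs. List and Simon (2009) proved $O(\log(1/\epsilon))$ iteration bounds for suitable implementations on strictly convex problems. Ramesh et al. (2023) obtained sharper rates by an analysis in the 1-norm. All of these bound the error from above.

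The lower bounds that we know for coordinate methods concern the worst case. For example, Sun and Ye (2021) construct slow problems for cyclic coordinate descent. Gladin and Ibodova (2026) study its worst contraction over one sweep for SVM without the equality constraint.

The closest statement about *all* runs concerns another algorithm. On a strictly convex quadratic, steepest descent and its $s$-dimensional version either terminate or converge no faster than linearly (Akaike, 1959; Forsythe, 1968). Since the proof of Theorem 1 is modeled on that for steepest descent, one might expect the same alternative for SMO. We will see that it holds for algebraic matrices and fails in general.

# 4 Main Results on Superlinear Convergence

For a given run, let $J$ be the set of indices whose variables are changed infinitely often. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the numbers $K_{ij}$, $i,j\in J$, and let $\tau$ be its transcendence degree. Thus $\tau=0$ means that these entries are algebraic, and $\tau=1$ means that $\mathbb F$ is a finite extension of $\mathbb Q(\theta)$ for a transcendental number $\theta$.

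**Theorem 2** *Under Assumption 1, a run that does not terminate satisfies*

$$\limsup_{k\to\infty}E_{k+m}/E_k>0\quad\text{for every }m\ge1.$$

**Theorem 3** *Under Assumption 1, consider a run that does not terminate.*

1. *If $\tau=0$, there is $c>0$ such that $E_k\ge c^k$ for all $k\ge1$.*
2. *If $\tau=1$, there is $M$ such that $E_k\ge e^{-Mk^2}$ for infinitely many $k$.*

**Theorem 4** *Let $\psi$ be any positive function on the positive integers. There is a problem (1.1) with $l=12$ and the RBF kernel, satisfying Assumptions 1 and 2, and a run of SMO from $\alpha^0=0$, such that*

$$0<E_k\le e^{-\psi(k)}\quad\text{for all large }k.$$

*The maximal violating pair is unique in every iteration but the first, and $\tau\le2$. If $\psi(k)=o(k^2)$, the problem can be chosen with $\tau\le1$.*

Optimality of $\alpha^*$ gives $f(\alpha^k)-f(\alpha^*)\ge E_k/2$. In our examples equality holds for $k\ge1$. Hence Theorems 3 and 4 also hold for the objective value.

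Theorem 4 is proved in Section 6. The other two proofs use two lemmas, which are placed at the end of this section. In both proofs we may assume that

$$\xi^k\equiv\alpha^k-\alpha^*\to0.$$

Otherwise $f(\alpha^k)$ decreases to a value above $f(\alpha^*)$, so $E_k$ stays between two positive constants and the claims are obvious.

**Proof of Theorem 2.** By Lemma 1, for large $k$ the vector $\xi^k$ vanishes outside $J$, and $\xi_J^{k+1}=A_k\xi_J^k$ with $A_k$ from a finite set. Fix such a $k$, let $n=|J|$, and define

$$G_j\equiv A_{k+jm-1}\cdots A_{k+(j-1)m},\qquad S_0\equiv R^n,\qquad S_j\equiv G_jS_{j-1},\qquad j=1,\ldots,n.$$

The subspace $S_j$ contains $\xi_J^{k+jm}\ne0$, so the dimension cannot drop $n$ times. Hence some $G_j$ is injective on $S_{j-1}$.

As $k$ varies, only finitely many pairs $(G_j,S_{j-1})$ occur. Thus there is $c>0$, independent of $k$, such that $\|\xi^{k+jm}\|\ge c\|\xi^{k+(j-1)m}\|$ for this $j$. As $E_k$ is within constant factors of $\|\xi^k\|^2$, the result follows. □

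The next proof uses the following form of Gel'fond's transcendence criterion (Gel'fond, 1960; Brownawell, 1974).

*There is an absolute constant $c_0$ with the following property. Suppose that, for every large integer $N$, some nonzero integer polynomial $P$ of degree at most $N$, with coefficients at most $e^N$ in absolute value, satisfies $|P(\theta)|\le e^{-c_0N^2}$. Then $\theta$ is algebraic.*

**Proof of Theorem 3.** If $\tau=0$, Lemma 2 gives a nonzero integer of absolute value at most $e^{ck}E_k^{1/2}$. Hence $E_k\ge e^{-2ck}$ for large $k$. The earlier errors are positive, so a change of the constant covers them.

If $\tau=1$, take $\theta$, $c$ and $P_k$ from Lemma 2, and let $M>2c_0c^2$. Suppose that $E_k<e^{-Mk^2}$ for all large $k$. For large $N$ and $k=\lfloor N/c\rfloor$, the polynomial $P_k$ has degree at most $N$, its coefficients are at most $e^N$ in absolute value, and

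$$|P_k(\theta)|\le e^{N-Mk^2/2}\le e^{-c_0N^2}.$$

Then $\theta$ is algebraic, a contradiction. □

We now give the two lemmas.

**Lemma 1** *Suppose that Assumption 1 holds and $\xi^k\to0$. For large $k$, the vector $\xi^k$ vanishes outside $J$, and $\xi_J^{k+1}=A_k\xi_J^k$, where $A_k$ belongs to a finite set of matrices over $\mathbb F$.*

**Proof.** A variable outside $J$ is eventually constant, and so equals its limit.

Let $B$ be the set of indices actually changed in iteration $k$, and let $B'=\{i\in B\mid0<\alpha_i^{k+1}<C\}$. For large $k$, we have $B\subset J$, and the pair $(B,B')$ is one that occurs infinitely often. Moreover, $\alpha_i^{k+1}\in\{0,C\}$ implies $\alpha_i^{k+1}=\alpha_i^*$. Therefore

$$\xi_i^{k+1}=\xi_i^k\quad(i\notin B),\qquad\xi_i^{k+1}=0\quad(i\in B\setminus B').\tag{4.1}$$

If $B'$ is empty, this defines $A_k$.

Otherwise, optimality in the sub-problem shows that $\nabla f(\alpha^{k+1})_{B'}$ is a multiple of $y_{B'}$. Passing to the limit along the iterations with the same $B'$, so is $\nabla f(\alpha^*)_{B'}$. Hence, for some $b$,

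$$(Q\xi^{k+1})_{B'}+by_{B'}=0,\qquad y^T\xi^{k+1}=0.$$

After substituting (4.1), this is a linear system for $(\xi_{B'}^{k+1},b)$ with the nonsingular matrix

$$\begin{bmatrix}Q_{B'B'}&y_{B'}\\y_{B'}^T&0\end{bmatrix}.$$

Its right-hand side is linear in $\xi_J^k$, with coefficients in $\mathbb F$. Solving it gives a matrix $A_k$ that depends only on $(B,B')$. □

**Lemma 2** *Suppose in addition that the run does not terminate and that $\tau\le1$. If $\tau=1$, let $\theta\in\mathbb F$ be transcendental, and otherwise let $\theta=0$. There is $c>0$ such that, for each large $k$, some integer polynomial $P_k$ satisfies*

$$0<|P_k(\theta)|\le e^{ck}E_k^{1/2}.$$

*Its degree is at most $ck$, its coefficients are at most $e^{ck}$ in absolute value, and it is constant if $\tau=0$.*

**Proof.** Discarding finitely many iterations affects only $c$, so assume that Lemma 1 holds from $k=0$.

We first pass to matrices over $\mathbb Z[\theta]$. Let $\omega$ be a column vector whose entries form a basis of $\mathbb F$ over $\mathbb Q(\theta)$. For each $a\in\mathbb F$ there is a matrix $\tilde a$ over $\mathbb Q(\theta)$ with $\tilde a\omega=a\omega$. Replacing each entry $a$ of $A_k$ by $\tilde a$ gives a matrix $\tilde A_k$ such that

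$$\tilde A_k(\xi\otimes\omega)=(A_k\xi)\otimes\omega\quad\text{for all real vectors }\xi.$$

Let $D\in\mathbb Z[\theta]$ be a common denominator of these finitely many matrices. Put $\Pi_k\equiv D^k\tilde A_{k-1}\cdots\tilde A_0$. Then

$$\Pi_k(\xi_J^0\otimes\omega)=D^k\,\xi_J^k\otimes\omega\ne0.\tag{4.2}$$

The null spaces of the real matrices $\Pi_k$ increase with $k$. For large $k$ they therefore equal a fixed space $\mathcal N$, and $\Pi_k$ has a fixed rank $r\ge1$. By (4.2), the vector $\xi_J^0\otimes\omega$ has a distance $d>0$ from $\mathcal N$. If $\sigma_1\ge\cdots\ge\sigma_r$ are the positive singular values of $\Pi_k$, it follows that

$$\sigma_rd\le|D|^k\,\|\omega\|\,\|\xi^k\|.$$

Take a nonzero $r\times r$ minor of $\Pi_k$. Its absolute value is at most $\sigma_1^{r-1}\sigma_r$, and $\sigma_1\le e^{O(k)}$. This gives the required inequality.

Finally, $\Pi_k$ is a product of $k$ matrices from a finite set over $\mathbb Z[\theta]$. Degrees add under multiplication of polynomials, and the sum of the absolute values of the coefficients is submultiplicative. So the minor is an integer polynomial in $\theta$ of degree $O(k)$ with coefficients bounded by $e^{O(k)}$. If $\tau=0$, it is an integer. □

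The initial point and $C$ may be arbitrary real numbers, because they do not enter the matrices $A_k$.

# 5 Consequences for Common Kernels

Floating-point numbers are rational. Thus $\tau=0$ for any stored kernel matrix. The same holds for linear and polynomial kernels with rational data and parameters. Under Assumptions 1 and 2, Theorems 1 and 3 then show that $SVM^{light}$, in exact arithmetic, either terminates or satisfies

$$c_1^k\le E_k\le c_2^k\quad\text{for large }k,\qquad0<c_1\le c_2<1.$$

So the linear order seen in Lin's example is shared by every infinite run on such a problem. Under Assumption 1, larger working sets or second order information may improve the rate or cause termination, but they cannot give a superlinear tail.

For the RBF kernel $K_{ij}=e^{-\gamma\|x_i-x_j\|^2}$ with rational data, let $N$ be a common denominator of the squared distances. Every entry is a power of $e^{-\gamma/N}$, so $\tau\le1$ for every real $\gamma>0$. If the vectors are distinct, Assumption 1 holds. Theorem 3 then excludes $0<E_k\le e^{-ap^k}$ for all large $k$, whenever $a>0$ and $p>1$. In particular, quadratic convergence is impossible.

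Superlinear runs of SMO also need a geometric coincidence. Let $\phi$ be the feature map. Under Assumptions 1 and 2, a late iteration on $\{i,j\}$ projects the error $\sum_ty_t\xi_t^k\phi(x_t)$ onto the orthogonal complement of $\phi(x_i)-\phi(x_j)$. The error is already orthogonal to the difference vector of the previous iteration. If $\chi$ is the angle between the two difference vectors, then $E_{k+1}\ge E_k\cos^2\chi$. Hence two such vectors must be exactly orthogonal, and the problems of Theorem 4 are necessarily exceptional.

# 6 The Examples

We first work with greedy coordinate descent in five variables, and then turn it into SMO. The idea is to find many runs that end exactly at the solution. A slight perturbation of such a run ends very close to the solution. We arrange that the remaining error is, up to scale, the start of another perturbed run.

Fix $\epsilon=1/100$. For $(\theta,\eta)$ in the rectangle $\Omega\equiv[\frac12,1]\times[151,201]$, let $h\equiv2\epsilon(\eta-1)\in[3,4]$ and

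$$H\equiv\begin{bmatrix}2&1&1&(5+\theta)\epsilon&-\theta\epsilon\\1&2&1&4\epsilon&\epsilon\\1&1&2&2\epsilon&0\\(5+\theta)\epsilon&4\epsilon&2\epsilon&6\epsilon&2\epsilon^2\\-\theta\epsilon&\epsilon&0&2\epsilon^2&h\epsilon\end{bmatrix}.\tag{6.1}$$

The leading $3\times3$ block has eigenvalues at least 1, and the trailing $2\times2$ block has eigenvalues at least $3\epsilon-2\epsilon^2$. The squared norm of the off-diagonal block is at most $58\epsilon^2<3\epsilon-2\epsilon^2$. So $H$ is positive definite, uniformly on $\Omega$.

Write $g(z)\equiv Hz$ and $\|z\|_H^2\equiv z^THz$, and let $e_i$ be the $i$th unit vector. *Step $i$* is the linear map

$$z\mapsto z-\frac{g_i(z)}{H_{ii}}e_i.$$

It sets $g_i$ to zero and does not increase $\|z\|_H$. The *greedy method* takes the step with the largest $|g_i(z)|$. Its choices do not change when $z$ is multiplied by a nonzero number.

For $i=1,2$, let $d_i\equiv2e_i-e_3$. Then

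$$Hd_1=(3,1,0,(8+2\theta)\epsilon,-2\theta\epsilon)^T,\qquad Hd_2=(1,3,0,6\epsilon,2\epsilon)^T.\tag{6.2}$$

On $V\equiv\{z\mid g_3(z)=0\}$ define

$$T_iz\equiv z+g_i(z)d_i.$$

This vector lies in $V$, and $g_i(T_iz)=4g_i(z)$. Step $i$ takes $T_iz$ to $z-g_i(z)e_3$, and step 3 then takes it to $z$. Thus steps $i,3$ undo $T_i$.

Define the linear map $v(z)\in R^2$ by $g_1=3v_1+v_2$ and $g_2=v_1+3v_2$. By (6.2),

$$v(T_iz)=M_iv(z),\qquad M_1\equiv\begin{bmatrix}4&1\\0&1\end{bmatrix},\qquad M_2\equiv\begin{bmatrix}1&0\\1&4\end{bmatrix}.$$

For a word $w=i_1\cdots i_n$ in the letters 1 and 2, put $T_w\equiv T_{i_1}\cdots T_{i_n}$ and $M_w\equiv M_{i_1}\cdots M_{i_n}$. Let

$$z_\emptyset\equiv(0,0,-1,1/\epsilon,1/\epsilon)^T,\qquad z_w\equiv T_wz_\emptyset.$$

We have $g(z_\emptyset)=(4,4,0,6,2\epsilon\eta)^T$ and $v(z_\emptyset)=(1,1)^T$. Therefore

$$z_w=z_\emptyset+u_1d_1+u_2d_2,\qquad\text{where }\begin{bmatrix}u_1+1\\u_2+1\end{bmatrix}=M_w\begin{bmatrix}1\\1\end{bmatrix}.\tag{6.3}$$

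The nonnegative integers $u_1,u_2$ depend only on $w$, and $u_1+u_2\ge4n$. The decisive quantity is

$$\delta_w\equiv g_5(z_w)=2\epsilon(\eta+u_2-\theta u_1).\tag{6.4}$$

For $u_1>0$, it vanishes on the line

$$\Lambda_w:\quad\theta=\theta_w(\eta)\equiv(u_2+\eta)/u_1.$$

Three lemmas are proved at the end of this section. Lemma 3 shows that the greedy method takes $z_w$ to zero in $2n+3$ steps. We call this sequence of steps the *round* of $w$. Lemma 4 provides constants $n_0$ and $L$ such that rounds can be joined in any order, provided that their words are *good*:

$$n\ge n_0\quad\text{and}\quad0<|\delta_w|\le L^{-n}.\tag{6.5}$$

Each round then contributes a factor $|\delta_w|$ to the error bound. Lemma 5 shows that the numbers $\theta_w(\eta)$ are exponentially dense in $[\frac12,1]$.

**Proof of Theorem 4.** Put $\bar\psi(k)\equiv k+\max_{1\le t\le k+1}\psi(t)$. This function is increasing, and it is $o(k^2)$ if $\psi$ is. We first find parameters, and a greedy run as in Lemma 4, such that

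$$0<\|z^k\|_H=O(e^{-\bar\psi(k)}).\tag{6.6}$$

Below, $w_j$ is a word of length $n_j$, and $m_j\equiv2n_j+3$.

*Two parameters.* We construct words $w_j$ and nested closed discs $\Omega_j\subset\Omega$, with $\Omega_j$ centered on $\Lambda_{w_j}$. Lemma 5 gives a first word with $n_1\ge n_0$ whose line meets the interior of $\Omega$, and hence a first disc.

Let $(\theta^\circ,\eta^\circ)$ be the center of $\Omega_j$. By Lemma 5, there are arbitrarily long words $w$ for which $\theta_w(\eta)$ is uniformly as close to $\theta^\circ$ as we wish. On the diameter $\Lambda_{w_j}\cap\Omega_j$, the coordinate $\theta$ takes values on both sides of $\theta^\circ$. We can therefore choose a longer word $w_{j+1}$ whose line crosses $\Lambda_{w_j}$ in the interior of $\Omega_j$.

Take a point of $\Lambda_{w_{j+1}}$ near this crossing but different from it. Around this point choose a disc $\Omega_{j+1}\subset\Omega_j$ on which

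$$0<|\delta_{w_j}|\le\min\big(L^{-n_j},\,e^{-\bar\psi(m_1+\cdots+m_{j+1})}\big).$$

At a point $(\theta,\eta)$ common to all the discs, every $w_j$ is good. Apply Lemma 4 to $w_1,w_2,\ldots$. If $m_1+\cdots+m_j\le k<m_1+\cdots+m_{j+1}$, then $\|z^k\|_H=O(|\delta_{w_j}|)$. This proves (6.6).

*One parameter.* Now suppose that $\bar\psi(k)=o(k^2)$, and fix $\eta=175$. We will use the round of $w_1$ exactly $n_2$ times, then that of $w_2$ exactly $n_3$ times, and so on. The first round of $w_j$ thus starts after $t_j\equiv\sum_{i<j}n_{i+1}m_i$ steps. The number $D_j\equiv t_j+2m_j$ depends only on $n_1,\ldots,n_j$.

Write $\theta_j\equiv\theta_{w_j}(175)$, and choose $w_1$ with $n_1\ge n_0$ and $\theta_1\in(\frac12,\frac34)$. Given $w_j$, apply Lemma 5 with $t=\theta_j+\frac12(4/5)^n$. For every sufficiently large $n=n_{j+1}>n_j$, this gives a word $w_{j+1}$ with

$$\theta_j<\theta_{j+1}<\theta_j+(4/5)^{n_{j+1}}<\tfrac34.$$

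We take $n_{j+1}$ so large that also

$$10\epsilon\,u_1(w_j)(4/5)^{n_{j+1}}\le e^{-n_{j+1}/5}\le L^{-n_j},\tag{6.7}$$

$$\bar\psi(k)\le\frac{k\,n_{j+1}}{5D_j}\quad\text{for }1\le k\le D_jn_{j+1}.\tag{6.8}$$

Condition (6.7) can be met because $\log(5/4)>1/5$. Condition (6.8) can be met because $\max_{1\le k\le N}\bar\psi(k)/k=o(N)$.

Let $\theta\equiv\lim\theta_j$. Then $0<\theta-\theta_j\le5(4/5)^{n_{j+1}}$. By (6.4) and (6.7), every $w_j$ is good and $|\delta_{w_j}|\le e^{-n_{j+1}/5}$. Apply Lemma 4 to the sequence of rounds described above.

Suppose that $t_j+m_j\le k<t_{j+1}+m_{j+1}$. Let $N$ be the number of rounds of $w_j$ completed after $k$ steps, so $1\le N\le n_{j+1}$. If $N<n_{j+1}$, then $k<t_j+(N+1)m_j$. If $N=n_{j+1}$, then $k<t_j+Nm_j+2N+3$. As $m_j\ge5$, both cases give $k\le D_jN$. By (6.8), $\bar\psi(k)\le Nn_{j+1}/5$. Since $\|z^k\|_H=O(e^{-Nn_{j+1}/5})$, we again have (6.6).

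*From the greedy method to SMO.* Define $s\in\{1,-1\}^5$ by $s_i=-\mathrm{sign}(z_i^0)$. For a large $C$, put

$$a\equiv\frac{s+Hz^0}{C},\qquad\hat H\equiv\begin{bmatrix}1/(2C)&a^T\\a&H\end{bmatrix},\qquad\hat s\equiv\begin{bmatrix}1\\s\end{bmatrix}.$$

The new coordinate has index 0. Since $a^TH^{-1}a=O(C^{-2})$, the matrix $\hat H$ is positive definite. Consider (1.1) with

$$K\equiv\frac12\begin{bmatrix}I+\hat H&I-\hat H\\I-\hat H&I+\hat H\end{bmatrix},\qquad y\equiv\begin{bmatrix}\hat s\\-\hat s\end{bmatrix}.\tag{6.9}$$

This $K$ is positive definite. The twelve variables form six pairs $\{i^+,i^-\}$, $i=0,\ldots,5$. Suppose that $\alpha_{i^+}=\alpha_{i^-}=\hat s_i\beta_i$ for some $\beta\in R^6$. Then

$$f(\alpha)=\beta^T\hat H\beta-2\hat s^T\beta,\qquad-y_{i^\pm}\nabla f(\alpha)_{i^\pm}=\mp(\hat H\beta-\hat s)_i.\tag{6.10}$$

An iteration on $\{i^+,i^-\}$ preserves this form and minimizes over $\beta_i$.

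At $\alpha=0$ we select $\{0^+,0^-\}$. The unconstrained step would be $2C$, so $\beta_0$ becomes $C$. From now on write $\beta=(C,\,z-z^0)$, starting at $z=z^0$. Then

$$\hat H\beta-\hat s=\begin{bmatrix}-\frac12+a^T(z-z^0)\\Hz\end{bmatrix}.$$

The sequence $z^k$ is bounded and independent of $C$. For large $C$, the first entry is therefore negative at every $z^k$ and at $z=0$. So in (2.1), the index $0^+$ lies only in $I_{low}$ and has a positive value, while $0^-$ lies only in $I_{up}$ and has a negative value.

The other ten values in (2.1) are $\mp g_i(z)$, and the corresponding variables are

$$\alpha_{i^\pm}=|z_i^0|-\mathrm{sign}(z_i^0)\,z_i.$$

At every $z^k$ these are nonnegative by Lemma 4, and they are less than $C$ if $C$ is large. Thus each greedy step $i$ is feasible, and $\{i^+,i^-\}$ is the unique maximal violating pair. By induction, $\alpha^{k+1}$ corresponds to $z^k$.

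By (6.10), the point with $z=0$ satisfies the optimality conditions with $b^*=0$. Ten variables are free there, and the two at the bound $C$ have nonzero derivatives. Hence Assumption 2 holds. We have $E_{k+1}=2\|z^k\|_H^2$. The set $J$ consists of the ten free variables, and $K_{JJ}$ has entries in $\mathbb Q(\theta,\eta)$.

*Passing to the RBF kernel.* Let $\Delta_{ij}\equiv K_{ii}+K_{jj}-2K_{ij}$. For a small rational $t>0$, put $K'_{ij}\equiv1-t\Delta_{ij}/2$. The matrix $\Delta$ is negative definite on vectors with zero sum. For small $t$, so is the matrix with entries

$$-\log K'_{ij}=t\Delta_{ij}/2+O(t^2).$$

A symmetric matrix with this property and zero diagonal is the matrix of squared distances of distinct points in Euclidean space (Schoenberg, 1935). Thus $K'$ is an RBF kernel matrix of distinct points, and in particular it is positive definite.

For a vector $p$ with zero sum, $K'p$ and $tKp$ differ by a multiple of $e$. Consequently the problem with kernel $K'$ and bound $C/t$ has the run $\alpha^k/t$, with the same selections, and it is also non-degenerate. Its errors are $E_k/t$, and $K'_{JJ}$ still has entries in $\mathbb Q(\theta,\eta)$. The term $k$ in $\bar\psi$ absorbs all constant factors, so (6.6) proves the theorem. □

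It remains to prove the three lemmas.

**Lemma 3** *Let $w=i_1\cdots i_n$. From $z_w$, the greedy method takes the steps*

$$i_1,3,\ i_2,3,\ \ldots,\ i_n,3,\ 4,5,3$$

*and reaches zero. At each step, the selected $|g_i|$ exceeds all the others by more than $1/2$. The selected coordinate moves toward zero by at least 1, without passing it.*

**Proof.** Suppose that $w$ begins with the letter $i$, and let $j$ be the other letter. At $z_w$ we have $v_j\ge1$ and $v_i\ge v_j+4$. With $G\equiv g_i=3v_i+v_j$, this gives

$$G\ge16,\qquad8\le g_j\le G-8,\qquad u_1+u_2\le G/2.$$

By (6.2) and (6.3), $g_3=0$ and $|g_4|,|g_5|\le6+0.05G$. So step $i$ is selected with the stated margin. After it,

$$g_i=0,\qquad g_3=-G/2,\qquad|g_j|\le G/2-8,\qquad|g_4|,|g_5|\le6+0.08G\le G/2-0.72.$$

So step 3 follows. Together, the two steps remove the first letter of $w$. By induction we reach $z_\emptyset$, and the run ends as follows.

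| $z^T$ | $g(z)^T$ | step |
|---|---|---|
| $(0,0,-1,100,100)$ | $(4,\,4,\,0,\,6,\,h+2\epsilon)$ | 4 |
| $(0,0,-1,0,100)$ | $(-1-\theta,\,0,\,-2,\,0,\,h)$ | 5 |
| $(0,0,-1,0,0)$ | $(-1,\,-1,\,-2,\,-2\epsilon,\,0)$ | 3 |

For the last claim, note that $z_w=(2u_1,2u_2,-1-u_1-u_2,100,100)^T$. Removing a letter $i$ lowers $u_i$ by at least 4. □

**Lemma 4** *There are constants $n_0$, $L\ge1$ and $c$, independent of $(\theta,\eta)\in\Omega$, with the following property. For any sequence $w_1,w_2,\ldots$ of words satisfying (6.5), repetitions allowed, there is a greedy run $z^0,z^1,\ldots$ such that:*

1. *it performs the rounds of $w_1,w_2,\ldots$ in this order, without ties;*
2. *once $j$ rounds are complete, $0<\|z^k\|_H\le c\,|\delta_{w_1}\cdots\delta_{w_j}|$;*
3. *$z_i^0\ne0$ and $\mathrm{sign}(z_i^0)\,z_i^k\le|z_i^0|$ for all $i$ and $k$.*

**Proof.** Since $H_{35}=0$, every round ends in the subspace

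$$W\equiv\{z\mid g_3(z)=g_5(z)=0\}.$$

We run the rounds backward near the point $\bar z\equiv d_1+\theta d_2$, which lies in $W$ by (6.2).

*Reversing the last three steps.* For $p\in W$, define

$$\hat p\equiv p-\frac{g_4(p)}{2\epsilon^2}e_5+\mu z_\emptyset,$$

where $\mu$ is chosen to make $v_2(\hat p)=0$. This is a linear map from $W$ to $V$, bounded uniformly on $\Omega$.

Steps $4,5,3$ take $\hat p$ to $p$. Indeed, they take $z_\emptyset$ to zero. The vector $\hat p-\mu z_\emptyset$ has $g_4=0$, so step 4 fixes it. Step 5 takes it to $p$, and step 3 fixes $p$.

*A nonzero denominator.* Define the linear function

$$\sigma(z)\equiv g_5(z)-2\epsilon\big(v_2(z)-\theta v_1(z)\big).$$

By (6.2), $\sigma(d_1)=\sigma(d_2)=0$. So $\sigma$ is invariant under every $T_w$, and $\sigma(\bar z)=0$. Direct calculation gives

$$g_4(\bar z)=8\epsilon(1+\theta),\qquad v(\bar z)=(1,\theta)^T,\qquad v(e_5/\epsilon)=\tfrac18(-1-3\theta,\ 3+\theta)^T,$$

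$$\sigma(e_5/\epsilon)\ge h-2\epsilon,\qquad0<\sigma(z_\emptyset)\le h+2\epsilon.$$

For $p=\bar z$ we therefore have

$$\hat p=\bar z-4(1+\theta)e_5/\epsilon+\mu z_\emptyset,\qquad\mu=(3+2\theta+\theta^2)/2\in(0,3].$$

It follows that $v_1(\hat p)>1$ and $\sigma(\hat p)\le-6(h-2\epsilon)+3(h+2\epsilon)<-8$. Hence there is $\rho>0$, independent of the parameters, such that

$$v_1(\hat p)>0\quad\text{and}\quad\sigma(\hat p)\le-1\qquad\text{on }U\equiv\{p\in W\mid\|p-\bar z\|\le\rho\}.$$

In particular, $0\notin U$.

Let $w$ be good. As $|\delta_w|\le1$, (6.4) gives

$$101\le\theta u_1-u_2\le251.\tag{6.11}$$

The matrix $M_w$ has nonnegative entries and a positive determinant. With (6.3) and (6.11), this yields

$$\frac{(M_w)_{21}}{(M_w)_{11}}\le\frac{u_2+1}{u_1+1}<\theta.$$

For $p\in U$ we conclude that

$$g_5(T_w\hat p)=\sigma(\hat p)+2\epsilon\,v_1(\hat p)\big((M_w)_{21}-\theta(M_w)_{11}\big)\le-1.\tag{6.12}$$

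*Reversing one round.* For $p\in U$, define

$$\lambda\equiv-\frac{\delta_w}{g_5(T_w\hat p)},\qquad\zeta\equiv\lambda T_w\hat p,\qquad F_w(p)\equiv\frac{z_w+\zeta}{u_1}.$$

By (6.12), $F_w$ is continuous and $0<|\lambda|\le|\delta_w|$. The choice of $\lambda$ puts $F_w(p)$ in $W$. The steps of the round of $w$ take $z_w$ to zero and $\zeta$ to $\lambda p$. Hence they take $F_w(p)$ to $(\lambda/u_1)p$.

We must check that these steps are greedy. Let $L/2\ge1$ bound the norms of $T_1$ and $T_2$ on $\Omega$. By (6.5), $\|\zeta\|_H=O(2^{-n})$, uniformly. Take $n_0$ so large that

$$\|z\|_H\le\|\zeta\|_H\quad\text{implies}\quad\|z\|_\infty\le\tfrac14\ \text{ and }\ \|Hz\|_\infty\le\tfrac14.\tag{6.13}$$

Steps do not increase $\|\cdot\|_H$, so (6.13) applies to all images of $\zeta$ during the round. By the margin in Lemma 3, the greedy method makes the same choices from $z_w+\zeta$ as from $z_w$, without ties.

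Next, (6.11) and $u_1+u_2\ge4n$ give $u_1\ge2n$ and $u_2\ge n-251$. Thus

$$F_w(p)-\bar z=\frac{z_\emptyset+(u_2-\theta u_1)d_2+\zeta}{u_1}=O(1/n).$$

After increasing $n_0$, we have $F_w(U)\subset U$ and $u_2\ge1$.

*Joining the rounds.* For each $N$, start with $p_{N+1}=\bar z$ and define $p_j=F_{w_j}(p_{j+1})$ for $j=N,\ldots,1$. The set $U$ is compact and the maps are continuous. A diagonal subsequence as $N\to\infty$ therefore gives points $p_1,p_2,\ldots\in U$ with $p_j=F_{w_j}(p_{j+1})$ for every $j$.

Take $z^0\equiv u_1(w_1)p_1=z_{w_1}+\zeta$. After $j$ rounds, the iterate is $p_{j+1}$ times a nonzero number of absolute value at most $|\delta_{w_1}\cdots\delta_{w_j}|$. As $\|z^k\|_H$ is nonincreasing, claims 1 and 2 follow.

Every coordinate of $z_{w_1}$ has absolute value at least 1. By (6.13), $z^0$ has the same signs and $|z_i^0|\ge3/4$. During the first round, each move differs by at most $1/2$ from the move in Lemma 3, so it has the same direction. After that round, (6.13) gives $\|z^k\|_\infty\le1/4$. This proves claim 3. □

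**Lemma 5** *For every $t\in[\frac12,1]$ and every sufficiently large $n$, there is a word $w$ of length $n$ with*

$$\theta_w(\eta)=t+O\big((3/4)^n\big).$$

*The threshold for $n$ and the implied constant are independent of $t$ and of $\eta\in[151,201]$.*

**Proof.** By (6.2), the maps $T_1$ and $T_2$ send $(g_1,g_2)$ to $(4g_1,\,g_1+g_2)$ and $(g_1+g_2,\,4g_2)$, respectively. On the ratio $r=g_2/g_1$ they act by

$$r\mapsto\frac{1+r}{4}\qquad\text{and}\qquad r\mapsto\frac{4r}{1+r}.$$

These maps send $[\frac13,3]$ onto $[\frac13,1]$ and $[1,3]$. In the variable $\log r$, their derivatives are $r/(1+r)$ and $1/(1+r)$, both at most $3/4$. So the images of $[\frac13,3]$ under the words of length $n$ cover $[\frac13,3]$, and each has logarithmic length at most $(3/4)^n\log9$.

Choose a word whose image contains $(1+3t)/(3+t)$. This image also contains the ratio $r$ at $z_w$, because the ratio at $z_\emptyset$ is 1. Hence

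$$\frac{u_2+1}{u_1+1}=\frac{3r-1}{3-r}=t+O\big((3/4)^n\big).$$

Each letter multiplies $g_1$ by at least $4/3$, and $g_1(z_w)=3(u_1+1)+(u_2+1)$. Therefore $1/u_1=O((3/4)^n)$. The claim follows from $\theta_w(\eta)=(u_2+\eta)/u_1$. □

# 7 Discussion

The construction also shows that Theorem 3 cannot be strengthened in two other ways.

1. In its second part, "infinitely many $k$" cannot become "all large $k$." In the one-parameter example, $n_{j+1}$ is chosen after the end of the first round of $w_j$ has been fixed. The error at that iteration can thus be made as small as we wish.
2. In its first part, the rate cannot be bounded below in terms of $l$ and the condition number of $K_{JJ}$. Fix $\eta=175$ and a long word $w$ with $\theta_w(\eta)\in(\frac12,1)$. Take a rational $\theta$ close to $\theta_w(\eta)$ but different from it, and repeat the round of $w$ forever. Then $\limsup E_k^{1/k}\le|\delta_w|^{2/(2n+3)}$, which is arbitrarily small. The block $K_{JJ}$ of (6.9) meanwhile stays in a compact set of positive definite matrices.

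Several of our tools come from number theory and fractal geometry. Bounding a nonzero algebraic quantity from below by clearing denominators is Liouville's argument, and the parameter of the one-parameter example is built like a Liouville number. The nested discs follow Khintchine's (1926) construction of singular vectors. A similar contrast is known for self-similar sets. With algebraic parameters, cylinders either coincide or are exponentially separated (Hochman, 2014), while with real parameters they can be super-exponentially close (Baker, 2021; Bárány and Käenmäki, 2021). The steps needed for decomposition methods are Lemma 2, which allows singular iteration matrices and arbitrary real initial points, and Lemma 4, which makes the greedy rule itself carry out the approximation.

Three questions remain. For $\tau=1$, we do not know whether $0<E_k\le e^{-ak^2}$ can hold for some small $a>0$ and all large $k$. Our training vectors are not claimed to be rational, so we do not know whether R-superlinear convergence occurs for the RBF kernel on rational data. Finally, the lower bounds use Assumption 1, and they do not cover singular kernel matrices.
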